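\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{sat}{Theorem}[section]
\newtheorem{lem}[sat]{Lemma}
\newtheorem{prop}[sat]{Proposition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem*{bem}{Remark}
\numberwithin{equation}{section}

\newcommand{\BR}{\mathbb R}
\newcommand{\BS}{\mathbb S}
\newcommand{\BB}{\mathbb B}
\newcommand{\D}{\partial}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\round}{Round}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\tri}{\dim_{\mathrm{Tri}}}
\newcommand{\qua}{\dim_{\mathrm{Quad}}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[The dimension of rough manifolds]{Estimating the dimension of rough manifolds from random triangles and quadrilaterals}
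\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Counting close pairs finds the dimension of a reach-$1$ manifold of volume $V$ from about $V^{1/2}$ random points. Manifolds of pictures with moving sharp edges have reach $0$, and on them the count gives the wrong integer. We find the optimal sample size for two classes of manifolds with no bound on the reach. If at a known scale the manifold is close to the product of a euclidean space and a snowflaked normed space, with unknown norm and exponent, then $O(V^{2/3})$ points suffice. This covers non-degenerate families of pictures. If instead the distance function is smooth and has non-vanishing rotational curvature in one known window of values, then $O(V^{3/4})$ points suffice, however irregular the shorter distances are. The constants depend on bounds for the dimension, the density and the regularity, but not on the ambient space. No estimator that sees only distances achieves a smaller exponent on either class.
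\end{abstract}

\maketitle

\section{Introduction}

A data set satisfies the {\em manifold hypothesis} if its points, however many coordinates they have, are governed by a small number $d$ of continuous parameters. The best known way of finding $d$ goes back to Grassberger and Procaccia \cite{GP}: the number of pairs of points within distance $r$ of each other should grow like $r^d$. Nearest neighbor estimators \cite{LB,Facco} rest on the same principle and are routinely applied to collections of images \cite{Pope}. See \cite{Binnie} for a survey.

Grillet and Souto \cite{GS} made this principle effective. They proved, with explicit constants for $d\le 10$, that counting pairs among $a_d+b_dV^{1/2}$ uniform random points gives the dimension of a closed submanifold of reach $1$ and volume $V$ with $90\%$ probability. They also explain why the exponent is so small. A sample of $n$ points contains about $n^k/V^{k-1}$ clusters of $k$ nearby points. Hence pairs appear when $n\approx V^{1/2}$, triples when $n\approx V^{2/3}$, and the $(d+2)$-tuples needed by local PCA only when $n\approx V^{(d+1)/(d+2)}$.

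This guarantee, like those in \cite{KRW,Block,Andersson}, is for smooth submanifolds with controlled geometry. However, the standard example of the manifold hypothesis is not smooth. If an object with a sharp outline moves by $t$, then its picture changes by a definite amount on a strip of area about $t$. The euclidean distance between the two pictures is therefore about $\sqrt t$, as observed in \cite{DG,WDCB}. So every parameter that moves an edge is counted twice. In the experiment on rendered pictures in \cite{GS}, the family with one parameter does pass the test for dimension $2$. We take this only as motivation, since that experiment uses 200 pictures per family and its other families show no doubling.

No better use of the distribution of distances can repair this. Rotate a disk which is half black and half white: the squared distance between two random pictures is uniformly distributed in an interval. By a theorem of Archimedes, so is the squared distance between two random points of a round $2$-sphere. We are thus led to the following question: {\em If the reach gives no control, how many points are needed to find the dimension?}

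We answer it in two situations. In both, distances are measured in units of a working scale, and the {\em volume} $V$ is roughly the number of pieces of unit size that make up the manifold. A single constant $L$ bounds the dimension and all regularity parameters.

\subsection*{Triangles}
In the first situation the squared distance resembles, around most points and up to an error $\delta$, a function of the form
\begin{equation}\label{eq model}
\psi(v)=|v'|^2+\|v''\|^\beta,\qquad v=(v',v'')\in\BR^{d-m}\times\BR^m.
\end{equation}
The number $m$ of rough directions and the exponent $\beta\in[\frac1L,2-\frac 1L]$ are unknown. The norm $\|\cdot\|$ is arbitrary and may change from point to point, and the sampling density is locally almost constant. We call such a manifold an {\em $(L,\delta)$-snowflake} (Definition \ref{def snow}).

Counting pairs measures $D=d-m+2m/\beta$. To separate the three unknowns we look at thin triangles $xyz$, in which $y$ is much closer to $x$ than $z$ is, and measure by how much the side $yz$ exceeds the side $xz$ on average. This leads to the estimator $\tri$ of Section \ref{sec estimators}.

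\begin{sat}\label{sat tri}
For every $L\ge1$ there are $\delta,C>0$ and a choice of the parameters of $\tri$ with the following property. If $M$ is an $(L,\delta)$-snowflake of volume $V$, and if $X$ consists of $n\ge CV^{2/3}$ points sampled independently from $M$, then
$$\tri(X)=\dim(M)$$
with probability at least $90\%$.
\end{sat}

We prove in Proposition \ref{prop pictures} that non-degenerate families of pictures are snowflakes with $\beta=1$ at every sufficiently small scale. The hypotheses (Definition \ref{def pictures}) only concern how fast the picture changes with the parameters. They ask for no smoothness of the edges and allow occlusions.

\subsection*{Quadrilaterals}
In the second situation there is no model at all for the short distances. We only assume that there is one window $(1,b)$ of values, possibly very narrow, in which the distance function is smooth and has non-vanishing rotational curvature. The sampling density has to be bounded above, and a fraction of order $1/V$ of all pairs has to fall in the window. We call such a manifold {\em $(L,b)$-curved} (Definition \ref{def curved}). A typical example is a smooth submanifold to which one adds an arbitrarily rough texture with short range correlations, even one much larger than the signal.

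There need not be any range of scales in which the number of pairs grows like a power. We find the dimension in an oscillatory sum instead. For a fixed convex function $\Phi$, we average
$$\cos\big(\lambda\,(\Phi(\rho_1)-\Phi(\rho_2)+\Phi(\rho_3)-\Phi(\rho_4))\big)$$
over the quadrilaterals whose consecutive sides $\rho_1,\dots,\rho_4$ lie in the window. This average turns out to be comparable to $\lambda^{-d}$, and the estimator $\qua$ reads off the exponent.

\begin{sat}\label{sat quad}
For every $L\ge1$ and $b>1$ there are $\delta,C>0$ and a choice of the parameters of $\qua$ with the following property. If $M$ is $(L,b)$-curved of volume $V$, and if $X$ consists of $n\ge CV^{3/4}$ points sampled independently from $M$, then
$$\qua(X)=\dim(M)$$
with probability at least $90\%$. This remains true if every observed distance is altered arbitrarily by at most $\delta$.
\end{sat}

Neither exponent depends on the dimension. In particular, for large $V$ both estimators succeed while most sample points still have no neighbor at the working scale.

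\subsection*{Lower bounds}
Both exponents are optimal, already for data in Hilbert space. By a {\em distance estimator} we mean any function of the matrix of distances between the sample points. All the estimators compared in \cite{GS} are of this kind.

\begin{sat}\label{sat lower}
Let $d\ge1$.
\begin{enumerate}
\item There is $L$ such that for every $\delta>0$ there is $c>0$ for which the following holds for all large $V$ and all $d<d'\le 2d$. No distance estimator using at most $cV^{2/3}$ points is correct with probability $\ge\frac23$ on every $(L,\delta)$-snowflake of volume $V$ and dimension $d$ or $d'$. This is already so for closed, uniformly sampled manifolds of pictures.
\item There are $L,b,c$ for which the following holds for all large $V$. No distance estimator using at most $cV^{3/4}$ points is correct with probability $\ge\frac23$ on every $(L,b)$-curved submanifold of Hilbert space of volume $V$ and dimension $d$ or $d+1$.
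\end{enumerate}
\end{sat}

The manifolds used to prove Theorem \ref{sat lower} are disconnected, and in (2) the sampled region may have boundary. We also stress that our results are about exponents. In contrast to those in \cite{GS}, our constants are much too large to be used in practice.

We define the estimators in Section \ref{sec estimators} and develop the geometry behind them in Section \ref{sec geometry}. Theorems \ref{sat tri} and \ref{sat quad} are proved in Section \ref{sec sampling}, and Theorem \ref{sat lower} in Section \ref{sec lower}. In Section \ref{sec compare} we compare with other methods.

\section{The estimators}\label{sec estimators}

Throughout, $M$ is a manifold of dimension $d\ge1$, not necessarily closed or connected. It comes with a probability measure $\mu$ and a continuous map to a metric space, such as a Hilbert space. We write $\rho(x,y)$ for the distance between the images of $x$ and $y$, and $\BB(x,r)=\{y\in M:\rho(x,y)\le r\}$. The data set $X$ consists of $n$ independent points with law $\mu$, and $\avg$ denotes the average over ordered tuples of sample points with distinct indices. We always assume $V\ge 1$. Unless we say otherwise, $c$ and $C$ are positive constants depending only on $L$ and $b$.

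\subsection{The triangle estimator}
Its parameters are $L$ and two small numbers $\epsilon,t>0$. Consider the truncated Gaussian weight
$$w_t(a)=\max\{e^{-a/t}-e^{-1/t},0\},$$
which vanishes for $a\ge1$, and set
\begin{align*}
P(t)&=\avg_{x,y}\ w_t(\rho(x,y)^2),\\
T_0&=\avg_{x,y,z}\ w_{\epsilon t}(\rho(x,y)^2)\,w_t(\rho(x,z)^2),\\
T_1&=\avg_{x,y,z}\ w_{\epsilon t}(\rho(x,y)^2)\,w_t(\rho(x,z)^2)\cdot\frac{\rho(y,z)^2-\rho(x,z)^2}t.
\end{align*}
From these we compute
\begin{equation}\label{eq hats}
\hat D=\frac{2\log(P(\epsilon t)/P(t))}{\log\epsilon},\qquad \hat\kappa=\frac{T_1}{T_0},\qquad \hat d_0=\round\left(\frac{2\hat\kappa}\epsilon\right).
\end{equation}
The number $\hat D$ is a smoothed version of the estimator in \cite{GS}, and $\hat d_0$ will be the number of smooth directions. If $\hat D-\hat d_0<\frac12$ we set $\tri(X)=\hat d_0$. Otherwise we set
\begin{equation}\label{eq tri}
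\hat q=\frac{\log(\hat\kappa-\hat d_0\epsilon/2)}{\log\epsilon},\qquad
\tri(X)=\hat d_0+\left\lfloor\frac{\hat D-\hat d_0}{\hat q}+\frac1{2L}\right\rfloor.
\end{equation}

\subsection{The quadrilateral estimator}
Its parameters are $L$, $b$ and a frequency $\lambda>1$. Fix a smooth function $\chi:\BR\to[0,1]$ which has compact support in $(1,b)$ and equals $1$ on the middle third of this interval. Put
$$\gamma=2L^{2L+1},\qquad\Phi(r)=e^{\gamma r},\qquad u_\lambda(x,z)=\chi(\rho(x,z))\,e^{i\lambda\Phi(\rho(x,z))}.$$
We define
\begin{equation}\label{eq quad}
\begin{split}
S(\lambda)&=\avg_{x,y,z,w}\ \mathrm{Re}\left(u_\lambda(x,z)\,\overline{u_\lambda(y,z)}\,u_\lambda(y,w)\,\overline{u_\lambda(x,w)}\right),\\
\qua(X)&=\round\left(\frac{\log S(0)-\log S(\lambda)}{\log\lambda}\right).
\end{split}
\end{equation}
Whenever one of these expressions is undefined, the estimator in question returns $0$. Note that neither estimator needs to know $V$.

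\section{Some Geometry}\label{sec geometry}

\subsection{Snowflakes}
A {\em model of type $(d,m,\beta)$}, where $0\le m\le d$ and $0<\beta<2$, is a function $\psi$ as in \eqref{eq model}. We associate to it the numbers
$$q=2/\beta\quad\text{and}\quad D=d-m+qm.$$
The dilation $(v',v'')\mapsto(a^{1/2}v',a^{1/\beta}v'')$ multiplies $\psi$ by $a$ and Lebesgue measure by $a^{D/2}$.

\begin{defi}\label{def snow}
We say that $M$ is an {\em $(L,\delta)$-snowflake of volume $V$} and type $(d,m,\beta)$ if $d\le L$, if $\frac1L\le\beta\le2-\frac1L$, if $\mu(\BB(x,1))\le L/V$ for all $x$, and if there is a set $G\subset M$ with $\mu(G)\ge1-\delta$ such that the following holds. For each $x\in G$ there are, depending measurably on $x$, a model $\psi_x$ of type $(d,m,\beta)$, a number $a_x\in[\frac1L,L]$, and a chart $\varphi:\Omega=\{\psi_x<2\}\to M$ with $\varphi(0)=x$, such that
\begin{enumerate}
\item $\varphi(\Omega)$ contains $\BB(x,1)$,
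\item $|\rho(\varphi(u),\varphi(v))^2-\psi_x(u-v)|\le\delta$ for all $u,v\in\Omega$, and
\item the density of $\varphi^*\mu$ with respect to the uniform probability measure on $\Omega$ lies between $(1-\delta)a_x/V$ and $(1+\delta)a_x/V$.
\end{enumerate}
\end{defi}

The definition involves a single scale and allows an additive error. It therefore accommodates data, such as pictures with small pixels, which stop resembling the model at much finer scales.

\subsection{Pictures}
A picture is a bounded function on a finite measure space, the canvas. The distance between pictures is the $L^2$-distance. We consider families with two kinds of parameters: think of $\theta'$ as the lighting and of $\theta''$ as the pose.

\begin{defi}\label{def pictures}
Let $M'$ and $M''$ be closed connected Riemannian manifolds of dimensions $d-m$ and $m$, and let $\mu$ have a continuous positive density on $M=M'\times M''$. A family $(I_\theta)$ of uniformly bounded pictures, indexed by $\theta=(\theta',\theta'')\in M$, is {\em non-degenerate} if for some $A\ge1$
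\begin{enumerate}
\item $I$ is differentiable in $\theta'$ as a map to $L^2$, with derivative continuous on $M$,
\item $\|I_\theta-I_\omega\|_{L^1}\le A\,d_{M''}(\theta'',\omega'')$ whenever $\theta'=\omega'$, and
\item $\|I_\theta-I_\omega\|_{L^2}^2\ge A^{-1}\big(d_{M'}(\theta',\omega')^2+d_{M''}(\theta'',\omega'')\big)$ for all $\theta,\omega\in M$.
\end{enumerate}
\end{defi}

Condition (2) expresses that edges have bounded length and move at bounded speed. Condition (3) expresses that the picture determines the parameters, and that every change of pose moves some visible edge.

We will use Kirchheim's metric differentiation theorem \cite{Kirchheim}. It states that if $f$ is a Lipschitz map from an open subset of $\BR^m$ to a metric space, then for almost every $p$ there is a seminorm $N$ with $d(f(p+u),f(p+v))=N(u-v)+o(|u|+|v|)$.

\begin{prop}\label{prop pictures}
A non-degenerate family of pictures has correlation dimension $d+m$. Moreover, there is $L$ such that for every $\delta>0$ and all sufficiently small $r$, the family $I/r$ is an $(L,\delta)$-snowflake of type $(d,m,1)$ and volume $r^{-(d+m)}$.
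\end{prop}

\begin{proof}
In this proof constants depend on the family. Suppose that $|I_\theta|\le B$. Since $\|I_\theta-I_\omega\|_{L^2}^2\le2B\|I_\theta-I_\omega\|_{L^1}$, conditions (1) and (2) give the reverse of (3), with another constant. Hence
\begin{equation}\label{eq ahlfors}
c\,r^{d+m}\le\mu(\BB(\theta,r))\le C\,r^{d+m}
\end{equation}
for all $\theta$ and all small $r$. This proves the first claim.

Now work in a fixed finite atlas of product charts, and fix $\theta'$ for the moment. The function $g(a)=4Ba-a^2$ is concave and increasing on $[0,2B]$. Therefore
$$\|I_\theta-I_\omega\|_{L^2}^2=4B\|I_\theta-I_\omega\|_{L^1}-\int g(|I_\theta-I_\omega|)$$
is the difference of two metrics, and by (2) the family is Lipschitz in $\theta''$ for both. Apply Kirchheim's theorem to each of them. We get, for almost every $\theta\in M$, a difference $N$ of two seminorms such that
\begin{equation}\label{eq kirch}
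\|I_{(\theta',\theta''+u)}-I_{(\theta',\theta''+v)}\|_{L^2}^2=N(u-v)+o(|u|+|v|).
\end{equation}
The function $N$ is continuous, even and homogeneous of degree $1$, and $N(u-v)$ is a limit of squared distances in Hilbert space. By the theorems of Schoenberg and Bochner, $e^{-N}$ is the characteristic function of a symmetric $1$-stable law. Thus $N(v)=\int|\langle v,\xi\rangle|\,d\sigma(\xi)$ for a finite measure $\sigma$ on the sphere \cite[Chapter 2]{ST}. So $N$ is a seminorm, and by (3) it is a norm.

Put $\theta_r(u)=(\theta'+ru',\theta''+r^2u'')$ and let $\Lambda$ be the derivative of $I$ with respect to $\theta'$ at $\theta$. By (1) we have, uniformly for bounded $u$ and $v$,
$$\frac{I_{\theta_r(u)}-I_{\theta_r(v)}}r=\Lambda(u'-v')+\frac{I_{(\theta',\theta''+r^2u'')}-I_{(\theta',\theta''+r^2v'')}}r+o(1).$$
The second term on the right is bounded in $L^2$ and is $O(r)$ in $L^1$. It thus tends weakly to $0$, and so becomes orthogonal to the finite dimensional image of $\Lambda$. Together with \eqref{eq kirch} this gives
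$$r^{-2}\|I_{\theta_r(u)}-I_{\theta_r(v)}\|_{L^2}^2\longrightarrow\|\Lambda(u'-v')\|_{L^2}^2+N(u''-v''),$$
uniformly on bounded sets. By (3) the map $\Lambda$ is injective. After a linear change of the coordinates $u'$, the limit is therefore $\psi(u-v)$ for a model $\psi$ of type $(d,m,1)$.

For small $r$ the chart $\theta_r$ now satisfies condition (2) of Definition \ref{def snow}. It satisfies condition (1) because every point of $\BB(\theta,r)$ is of the form $\theta_r(u)$ with $u$ bounded, and then $\psi(u)\le1+o(1)$. It satisfies condition (3) because the density is continuous, and \eqref{eq ahlfors} provides a constant $L$ independent of $\theta$ and $\delta$. Since all this holds for almost every $\theta$ once $r$ is small, it holds on a set of measure at least $1-\delta$ for all small $r$.
\end{proof}

\subsection{Thin triangles}
Given a model $\psi$ and $0<\epsilon\le1$, let $u$ and $v$ be independent random vectors with densities proportional to $e^{-\psi}$ and $e^{-\psi/\epsilon}$. Set
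$$\kappa_\psi(\epsilon)=E\big(\psi(u-v)-\psi(u)\big).$$
The next lemma is the heart of Theorem \ref{sat tri}. The smooth directions contribute to $\kappa_\psi$ an exactly known linear term. The rough ones contribute a term of higher order, with constants that do not depend on the norm.

\begin{lem}\label{lem thin}
Let $\psi$ be a model of type $(d,m,\beta)$ with $d\le L$ and $\frac1L\le\beta\le2-\frac1L$. Then
$$\kappa_\psi(\epsilon)=\frac{d-m}2\,\epsilon+R,$$
where $R=0$ if $m=0$, and $c\,\epsilon^q\le R\le C\epsilon^{q_*}$ otherwise. Here $q_*=1+\frac q2$ if $m=1$ and $\beta<1$, and $q_*=q$ in all other cases.
\end{lem}

\begin{proof}
The two components of $u$ are independent, and so are those of $v$. The euclidean components contribute $E|v'|^2=(d-m)\epsilon/2$. We may thus assume that $d=m\ge 1$ and $\psi=\|\cdot\|^\beta$. Whatever the norm is, $\|u\|^\beta$ has the Gamma distribution of shape $m/\beta$, so that
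\begin{equation}\label{eq gamma}
E\|u\|^s=\Gamma\left(\tfrac{m+s}\beta\right)\Big/\,\Gamma\left(\tfrac m\beta\right)\qquad\text{for }s>-m.
\end{equation}
Moreover $v$ has the law of $\epsilon^{1/\beta}u$. Let $p$ be the density of $u$, and for $h\in\BR^m$ put $\Delta_h(u)=\|u-h\|^\beta-\|u\|^\beta$. Then
$$\KL(h)=E\,\Delta_h(u)=\int p(u)\log\frac{p(u)}{p(u-h)}\,du$$
is the relative entropy of $p$ with respect to its translate by $h$, and $R=E\,\KL(v)$.

We start with the lower bound. Let $\TV(h)$ be the total variation distance between $p$ and this translate. Choose $r_0=r_0(L)$ with $\Prob(\|u\|\ge r_0)\le\frac14$. Then $\TV(h)\ge\frac12$ whenever $\|h\|\ge2r_0$. Since $\TV(jh)\le j\TV(h)$ for every positive integer $j$, we get $\TV(h)\ge c\min\{1,\|h\|\}$ for all $h$. Pinsker's inequality $\KL\ge2\TV^2$ now gives
$$R\ge c\,E\min\{1,\|v\|^2\}\ge c\,\epsilon^q.$$

For the upper bound note that the reflection $u\mapsto h-u$ changes the sign of $\Delta_h$ and exchanges $p(u)$ with $p(u-h)$. Since $|p(u)-p(u-h)|\le|\Delta_h(u)|\,(p(u)+p(u-h))$, we obtain
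$$\KL(h)=\frac12\int\Delta_h(u)\big(p(u)-p(u-h)\big)\,du\le E\,\Delta_h(u)^2.$$
If $\beta\ge1$ then $|\Delta_h(u)|\le2\|h\|(\|u\|+\|h\|)^{\beta-1}$, and hence $R\le C\epsilon^q$. If $\beta<1$ then we have both
$$|\Delta_h(u)|\le\|h\|\,\|u\|^{\beta-1}\qquad\text{and}\qquad|\Delta_h(u)|\le\|h\|^\beta.$$
For $m\ge2$ we square the first inequality and use \eqref{eq gamma} with $s=2\beta-2$, which gives $R\le C\epsilon^q$. For $m=1$ we multiply the two inequalities and use \eqref{eq gamma} with $s=\beta-1$, which gives $R\le C\epsilon^{1+q/2}$.
\end{proof}

\subsection{Curved manifolds}
The {\em rotational curvature} \cite{PS} of a smooth function $f(x,z)$ on $\BR^d\times\BR^d$ is the bordered determinant
$$J(f)=\det\begin{pmatrix}0&(\D_zf)^T\\ \D_xf&\D_x\D_zf\end{pmatrix}.$$
It is non-zero exactly when $\D_xf\ne0$ and the map $z\mapsto(f,\D_xf/|\D_xf|)$ is a local diffeomorphism. For a distance function, this says that distance and direction are polar coordinates. Row operations show that
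\begin{equation}\label{eq reparam}
J(g\circ f)=g'(f)^{d+1}J(f)
\end{equation}
for every smooth function $g$ of one variable.

\begin{defi}\label{def curved}
We say that $M$ is {\em $(L,b)$-curved of volume $V$} if $d\le L$ and there are at most $LV$ charts $\varphi_i$, defined on the open ball of radius $2$ in $\BR^d$, such that the following holds for the functions $\rho_{ij}(x,z)=\rho(\varphi_i(x),\varphi_j(z))$.
\begin{enumerate}
\item $\mu=\frac1V\sum_i(\varphi_i)_*(f_i\,dx)$, where $0\le f_i\le L$ and $f_i$ vanishes outside the unit ball.
\item For each $i$, at most $L$ of the functions $\rho_{ij}$ take a value in $(1,b)$.
\item On the set where $1<\rho_{ij}<b$, the function $\rho_{ij}$ is smooth, its partial derivatives of orders $1$ to $d+3$ are bounded by $L$, and $|J(\rho_{ij})|\ge\frac1L$.
\item The distance between two independent points lies in the middle third of $(1,b)$ with probability at least $\frac1{LV}$.
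\end{enumerate}
\end{defi}

\begin{bem}
Here is the example from the introduction. Let $M\subset\BR^s$ be a smooth closed submanifold, sampled uniformly, and let $0<r_0<r_1$ be small. Let $F$ be any continuous map from $M$ to a sphere of radius $\sigma$ in Hilbert space, such that $\langle F(x),F(z)\rangle$ is non-negative and vanishes for $|x-z|\ge r_0$. The data are the points $(x,F(x))$. Then $\rho^2$ lies between $2\sigma^2+r_0^2$ and $2\sigma^2+r_1^2$ exactly when $r_0<|x-z|<r_1$, and in that case $\rho^2=2\sigma^2+|x-z|^2$. In normal coordinates the mixed Hessian of $|x-z|^2$ is close to $-2$ times the identity, and its two gradients are non-zero and nearly opposite. Hence $J(\rho)\ne0$. After rescaling, $M$ is therefore curved, with constants that depend on $F$ only through $\sigma$ and $r_0$.
\end{bem}

\subsection{Oscillation}
We now compute the order of magnitude of $S(\lambda)$.

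\begin{prop}\label{prop osc}
If $M$ is $(L,b)$-curved of volume $V$, then for all $\lambda\ge0$
$$c\,(1+\lambda)^{-d}\le V^3\,E\,S(\lambda)\le C\,(1+\lambda)^{-d}.$$
\end{prop}

\begin{proof}
We may replace $M$ by the disjoint union of the unit balls of the charts, with the measures $f_i\,dx/V$. Let $U$ be the operator on $L^2(\mu)$ with kernel $u_\lambda$. Then
\begin{equation}\label{eq box}
E\,S(\lambda)=\iint\left|\int u_\lambda(x,z)\overline{u_\lambda(y,z)}\,d\mu(z)\right|^2d\mu(x)\,d\mu(y)=\|UU^*\|_{HS}^2,
\end{equation}
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm.

We begin with the upper bound. Fix $i,j$ and write $\rho=\rho_{ij}$ and $\Psi=\Phi\circ\rho$. Where $1<\rho<b$ we have
\begin{align*}
\det\D_x\D_z\Psi&=(\gamma e^{\gamma\rho})^d\det\big(\D_x\D_z\rho+\gamma\,\D_x\rho\,(\D_z\rho)^T\big)\\
&=(\gamma e^{\gamma\rho})^d\big(\det\D_x\D_z\rho-\gamma J(\rho)\big).
\end{align*}
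Since $|\det\D_x\D_z\rho|\le d!\,L^d\le L^{2L}$, our choice of $\gamma$ gives $|\det\D_x\D_z\Psi|\ge1$. By H\"ormander's estimate \cite{Hormander}, the operator $T_{ij}$ on $L^2$ of the unit ball with kernel $\chi(\rho)e^{i\lambda\Psi}$ satisfies
\begin{equation}\label{eq hor}
\|T_{ij}\|\le C(1+\lambda)^{-d/2}.
\end{equation}
We recall the argument, to see that the constant is uniform. Use a smooth partition of unity to cut the kernel into boundedly many pieces, each supported in a product of two small balls. The function $\rho$ is continuous and has bounded gradient in the window, so $1<\rho<b$ throughout every product carrying a non-zero piece. There the $z$-gradient of $\Psi(x,z)-\Psi(y,z)$ has length at least $c|x-y|$, and its $z$-derivatives of orders up to $d+2$ are at most $C|x-y|$. If $T$ is the operator given by such a piece, then $d+1$ integrations by parts bound the kernel of $TT^*$ by $C(1+\lambda|x-y|)^{-d-1}$. Schur's test yields \eqref{eq hor}.

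Now $U$ is unitarily equivalent to the block matrix with entries $V^{-1}\sqrt{f_i}\,T_{ij}\sqrt{f_j}$. This matrix has at most $L$ non-zero blocks in each row and column. Hence $\|U\|\le C(1+\lambda)^{-d/2}V^{-1}$. Conditions (1) and (2) also give $\|U\|_{HS}^2\le CV^{-1}$. The upper bound follows, because $\|UU^*\|_{HS}\le\|U\|\,\|U\|_{HS}$.

For the lower bound consider $g(x)=V\int\chi(\rho(x,z))^2\,d\mu(z)$. This function is at most $C$, and by (4) its mean is at least $\frac1L$. So the set $Y=\{g\ge\frac1{2L}\}$ has measure at least $c$. For $x$ in a given chart, $u_\lambda(x,z)$ is $C(1+\lambda)$-Lipschitz in $x$, and it vanishes unless $z$ lies in a fixed set of measure at most $C/V$. Therefore
$$\left|\int u_\lambda(x,z)\overline{u_\lambda(y,z)}\,d\mu(z)\right|\ge\frac{g(x)-C(1+\lambda)|x-y|}V\ge\frac1{4LV}$$
whenever $x\in Y$ and $y$ lies in the same chart, with $|x-y|\le c/(1+\lambda)$. Cut the charts into at most $CV(1+\lambda)^d$ cells of this diameter. By the Cauchy--Schwarz inequality, two independent points lie both in $Y$ and in a common cell with probability at least $c\,V^{-1}(1+\lambda)^{-d}$. The integrand in \eqref{eq box} is non-negative, so these pairs alone give the lower bound.
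\end{proof}

\section{Sampling triangles and quadrilaterals}\label{sec sampling}

\subsection{Some probability}
The following lemma extends to $k$-tuples the variance computation for pairs in \cite[Section 4]{GS}.

\begin{lem}\label{lem var}
Suppose that we are given a symmetric measurable relation of being {\em neighbors} on $M$, and that the neighbors of almost every point have measure at most $B/V$. Let $h:M^k\to[-1,1]$ vanish unless the graph of neighbors on its $k$ arguments is connected. If $n\ge NV^{1-1/k}$ with $N\ge2k$, then
$$V^{k-1}E|h|\le C(k,B)\qquad\text{and}\qquad\Var\big(V^{k-1}\avg h\big)\le C(k,B)/N.$$
\end{lem}

\begin{proof}
Summing over spanning trees, we see that $\ell$ independent points form a connected graph with probability at most $C(\ell,B)V^{1-\ell}$. This gives the first claim.

Two terms of the average are independent unless they share some number $j\ge1$ of indices. This happens for a fraction $O(n^{-j})$ of all pairs of terms. As the two terms have the same mean, their covariance is at most the expectation of their product. The product vanishes unless $2k-j$ points form a connected graph. The variance in question is therefore at most
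$$C(k,B)\sum_{j=1}^kV^{2k-2}\,n^{-j}\,V^{1-(2k-j)}=C(k,B)\sum_{j=1}^k\frac{V^{j-1}}{n^j}.$$
Finally, $n^j\ge NV^{j-j/k}\ge NV^{j-1}$.
\end{proof}

\subsection{Triangles}
We first show that $\hat D$ and $\hat\kappa$ measure what they are meant to measure.

\begin{prop}\label{prop means}
Given $L$, $0<\epsilon\le\frac12$ and $\eta>0$, there are $t,\delta,N>0$ with the following property. Let $M$ be an $(L,\delta)$-snowflake of volume $V$, and let $n\ge NV^{2/3}$. Then, with probability at least $90\%$,
$$|\hat D-D|\le\eta\qquad\text{and}\qquad\inf_\psi\kappa_\psi(\epsilon)-\eta\le\hat\kappa\le\sup_\psi\kappa_\psi(\epsilon)+\eta,$$
where $\psi$ runs over the models of the same type as $M$.
\end{prop}

\begin{proof}
For a model $\psi$, normalize Lebesgue measure so that $\{\psi<2\}$ has measure $1$. Put $p(t)=\int w_t(\psi(u))\,du$, a number which depends on $\psi$ only through $D$, and
$$\tau_\psi=\iint\frac{\psi(u-v)-\psi(u)}t\,w_t(\psi(u))\,w_{\epsilon t}(\psi(v))\,du\,dv.$$
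If the weights were not truncated, then by scaling we would have $p(t)=\Gamma(1+\frac D2)(\frac t2)^{D/2}$ and $\tau_\psi=\kappa_\psi(\epsilon)\,p(t)\,p(\epsilon t)$. To control the truncation we use
\begin{gather*}
0\le e^{-a/t}-w_t(a)\le e^{-1/(2t)}e^{-a/(2t)},\\
|\psi(u-v)-\psi(u)|\le2\psi(u)+2\psi(v).
\end{gather*}
Since $D\le2L^2$, these give
$$\frac{p(\epsilon t)}{p(t)}=\epsilon^{D/2}\big(1+O(e^{-1/(2t)})\big),\qquad\frac{\tau_\psi}{p(t)p(\epsilon t)}=\kappa_\psi(\epsilon)+O(e^{-1/(2t)}),$$
with constants depending only on $L$. Fix $t$ so small that both error terms are at most $\min\{\eta,1\}/20$. From now on constants may depend on $L$, $\epsilon$ and $t$.

The summands of $P$, $T_0$ and $T_1$ are bounded, they are Lipschitz in the squared distances, and they vanish unless $y,z\in\BB(x,1)$. For $x\in G$ we integrate over $y$ and $z$ in the chart of Definition \ref{def snow}. There we replace squared distances by values of $\psi_x$, and the density by $a_x/V$. After multiplication by $V$ or $V^2$, this causes an error $O(\delta)$. The points $x\notin G$ also contribute $O(\delta)$, because $\mu(\BB(x,1))\le L/V$. With $A_k=\int_Ga_x^k\,d\mu(x)$ we thus get
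\begin{align*}
V\,E\,P(s)&=A_1\,p(s)+O(\delta)\qquad\text{for }s\in\{t,\epsilon t\},\\
V^2\,E\,T_0&=A_2\,p(t)\,p(\epsilon t)+O(\delta),\\
V^2\,E\,T_1&=\int_Ga_x^2\,\tau_{\psi_x}\,d\mu(x)+O(\delta).
\end{align*}
By Lemma \ref{lem var} and Chebyshev's inequality, with probability at least $90\%$ the same formulas hold for the four statistics themselves, with errors $O(\delta+N^{-1/2})$. The main terms of $P$ and $T_0$ are bounded away from $0$. The quotient of the main terms of $T_1$ and $T_0$ is an average of the numbers $\tau_{\psi_x}/(p(t)p(\epsilon t))$. It remains to take $\delta$ small and $N$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sat tri}]
Apply Proposition \ref{prop means} with $\eta=\epsilon^{2L+1}$, and suppose that its conclusion holds. We show that $\tri(X)=d$ if $\epsilon$ is small in terms of $L$. Below, $o(1)$ denotes quantities which tend to $0$ with $\epsilon$, at a rate depending only on $L$. Note that
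$$1+\tfrac1{2L}\le q_*\le q\le2L.$$
By Lemma \ref{lem thin} we have $2\hat\kappa/\epsilon=d-m+o(1)$. Hence $\hat d_0=d-m$ and $\hat D-\hat d_0=qm+o(1)$. If $m=0$, the estimator therefore returns $\hat d_0=d$.

If $m\ge1$ then $\hat D-\hat d_0>\frac12$, and the estimator uses \eqref{eq tri}. Since $\eta\le\epsilon^{q+1}$, Lemma \ref{lem thin} gives
$$c\,\epsilon^q\le\hat\kappa-\hat d_0\epsilon/2\le C\epsilon^{q_*}.$$
So $q_*-o(1)\le\hat q\le q+o(1)$, and
$$m-o(1)\le\frac{\hat D-\hat d_0}{\hat q}\le\frac{qm}{q_*}+o(1).$$
If $q_*=q$, then the integer part in \eqref{eq tri} is $m$. In the remaining case we have $m=1$ and $\beta<1$, so that $q/q_*=2/(1+\beta)\le2-\frac1L$. The integer part is then again $m$. In both cases $\tri(X)=(d-m)+m=d$.
\end{proof}

\begin{bem}
If one knows that $\beta=1$, as is the case for pictures, then $D=d+m$ and the same proof justifies the simpler rule $d=\round(\hat D/2+\hat\kappa/\epsilon)$.
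\end{bem}

\subsection{Quadrilaterals}

\begin{proof}[Proof of Theorem \ref{sat quad}]
By Proposition \ref{prop osc} there is $C_0$ such that $E\,S(0)/E\,S(\lambda)$ is within a factor $C_0$ of $\lambda^d$ for all $\lambda\ge1$. Fix $\lambda>16C_0^2$. If the observed values of $S(0)$ and $S(\lambda)$ are within a factor $2$ of these expectations, then their quotient lies strictly between $\lambda^{d-1/2}$ and $\lambda^{d+1/2}$, and $\qua(X)=d$.

From now on constants may depend on $\lambda$. Both expectations are at least $cV^{-3}$. Call two points neighbors if their distance lies in $(1,b)$. By (1) and (2) in Definition \ref{def curved}, Lemma \ref{lem var} applies with $k=4$. So if $n\ge NV^{3/4}$, then with probability at least $95\%$ both statistics are within $CN^{-1/2}V^{-3}$ of their expectations.

Finally, alter the distances by at most $\delta$, where $\delta$ is smaller than the distance from the support of $\chi$ to $\{1,b\}$. Only quadrilaterals whose four true sides lie in $(1,b)$ can contribute, and each contribution changes by at most $C\delta$. By Lemma \ref{lem var} and Markov's inequality, with probability at least $95\%$ these quadrilaterals are a fraction at most $CV^{-3}$ of all quadruples. The total error is then at most $C(N^{-1/2}+\delta)V^{-3}$. It remains to take $N$ large and $\delta$ small.
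\end{proof}

\section{Lower bounds}\label{sec lower}

Both constructions follow a pattern familiar from the testing of discrete distributions \cite{Valiant,BC}. The manifold consists of $K$ blocks of equal mass, placed so that distances between different blocks reveal nothing about the dimension. If $n\le K^{1-1/k}$, then some block receives $k$ or more sample points with probability at most
\begin{equation}\label{eq collision}
\binom nkK^{1-k}\le\frac1{k!}.
\end{equation}
So we need blocks of different dimensions in which the distances between any $k-1$ points have the same joint law. If the laws of two distance matrices are within less than $\frac13$ in total variation, then no estimator is correct with probability $\frac23$ on both.

\subsection{Pairs are not enough}

\begin{proof}[Proof of Theorem \ref{sat lower} (1)]
Take a disk of area $1$ centered at the origin, and three smooth bounded functions $g_1,g_2,g_3$ on it which are orthonormal in $L^2$. Consider the pictures
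\begin{align*}
I_\theta(p)&=\mathrm{sign}\langle p,\theta\rangle&&\text{for }\theta\in\BS^1,\\
I_\ell(p)&=\ell_1g_1(p)+\ell_2g_2(p)+\ell_3g_3(p)&&\text{for }\ell\in\BS^2.
\end{align*}
The first family shows a rotating half-disk. The second shows a still scene whose shading depends linearly on the direction of the light. All these pictures have norm $1$, and
$$\langle I_\theta,I_\omega\rangle=1-\tfrac2\pi\angle(\theta,\omega),\qquad\langle I_\ell,I_{\ell'}\rangle=\langle\ell,\ell'\rangle.$$
For independent uniform parameters, both inner products are uniformly distributed in $[-1,1]$.

For $0\le j\le d$, put $d$ such disks side by side, $j$ of them of the second kind and the others of the first. We get a non-degenerate family $B_j$ parametrized by $(\BS^2)^j\times(\BS^1)^{d-j}$. It has dimension $d+j$ and correlation dimension $2d$. Its pictures have norm $\sqrt d$, and the law of the distance between two of them does not depend on $j$. By Proposition \ref{prop pictures} there are $L=L(d)$ and $r=r(d,\delta)<1$ such that each $B_j/r$ is an $(L,\delta)$-snowflake of volume $r^{-2d}$.

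Let $M_j$ consist of $K=\lceil r^{2d}V\rceil$ copies of $B_j/r$, drawn on disjoint parts of a large canvas which is otherwise left at the value $0$. Points in different copies are at distance exactly $\sqrt{2d}/r$. For large $V$, the manifold $M_j$ is a $(2L,\delta)$-snowflake of volume $V$.

Condition on the copy to which each sample point belongs. If no copy receives three points, then the law of the distance matrix does not depend on $j$. By \eqref{eq collision}, for $n\le K^{2/3}$ the laws for $j=0$ and $j=d'-d$ are within $\frac16$ in total variation.
\end{proof}

\subsection{Triangles are not enough}
Here each block has two halves, and only distances between different halves lie in the window. If three points meet both halves, then one of them is alone in its half. The idea is that a coordinate of this lone point can be replaced by a random constant attached to the block.

\begin{proof}[Proof of Theorem \ref{sat lower} (2)]
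{\em The blocks.} Let $A=(\BR/2\pi\mathbb Z)\times(-3,3)^d$, with coordinates $a=(s,\xi)$, and let $\nu$ be the uniform probability measure on the part where $\xi\in[0,1]^d$. For $\eta,\eta'\in[0,1]$ consider the two phases
\begin{align*}
\Theta^+(a,a')&=s+s'+\sum_{j\le d}\xi_j\xi_j',\\
\Theta^-(a,a')&=s+s'+\sum_{j<d}\xi_j\xi_j'+\eta\,\xi_d+\eta'\xi'_d.
\end{align*}
Embed $A$ in the complex space $\ell^2(\mathbb N^d)$ by the map $f$ with coordinates $f_\alpha(a)=e^{is}\xi^\alpha/\sqrt{\alpha!}$. Writing $\bar\alpha$ for multi-indices of length $d-1$, we have
\begin{align*}
e^{i\Theta^+}&=\sum_\alpha i^{|\alpha|}f_\alpha(a)f_\alpha(a'),\\
e^{i\Theta^-}&=\sum_{\bar\alpha,k,l}i^{|\bar\alpha|}\,\frac{(i\eta)^k}{\sqrt{k!}}\,\frac{(i\eta')^l}{\sqrt{l!}}\,f_{(\bar\alpha,k)}(a)f_{(\bar\alpha,l)}(a').
\end{align*}
These are bilinear forms in $f(a)$ and $f(a')$, of norms $1$ and $e^{(\eta^2+\eta'^2)/2}<3$.

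Put $R=e^{9d/2}$. Since $|f(a)|^2=e^{|\xi|^2}<R^2$, the map $F=(f,\sqrt{R^2-|f|^2})$ embeds $A$ in the sphere of radius $R$ of a real Hilbert space. For either phase $\Theta$ there is an operator $W$ of norm at most $1$ with $\langle F(a),WF(a')\rangle=\frac13\cos\Theta(a,a')$. A block consists of two copies of $A$, its halves, embedded by
$$a\mapsto(F(a),0,0)\quad\text{and}\quad a'\mapsto\big(WF(a'),(1-W^*W)^{1/2}F(a'),2R\big).$$
Within either half the distance is $|F(a_1)-F(a_2)|\le2R$, whichever phase we use. Between the halves we have
\begin{equation}\label{eq cross}
\rho(a,a')^2=6R^2-\tfrac23\cos\Theta(a,a').
\end{equation}
Place $K=\lceil V\rceil$ blocks in mutually orthogonal subspaces, and translate each by $3R$ in a new orthogonal direction of its own. The squared distance between points of different blocks is then at least $20R^2$, and it depends only on which halves they belong to.

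\medskip
{\em The manifolds.} The manifold $M^+$ consists of $K$ blocks with phase $\Theta^+$, with the measure $\nu/2K$ on each half. It has dimension $d+1$.

The manifold $M^-$ is random. Each block has phase $\Theta^-$, with its own independent uniform $\eta,\eta'\in[0,1]$. Put $\sigma=s+\eta\xi_d$ on the first half and $\sigma=s+\eta'\xi_d$ on the second. In each half we keep only a hypersurface $\xi_d=\zeta(\sigma)$. Here $\zeta$ is a smooth function from the circle to $[0,1]$, chosen independently for each half. It takes independent uniform constant values on $\ell$ disjoint equal arcs, which cover all but a fraction $1/\ell$ of the circle. Each hypersurface gets mass $1/2K$, distributed uniformly in the coordinates $\sigma$ and $\xi_1,\dots,\xi_{d-1}\in[0,1]$. Thus $M^-$ has dimension $d$, and in these coordinates
$$\Theta^-=\sigma+\sigma'+\sum_{j<d}\xi_j\xi'_j.$$
This has the same form as $\Theta^+$, with one variable less, and does not involve $\zeta$.

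Take as window the set of distances with $|\rho^2-6R^2|<\frac13$, and rescale so that it becomes an interval $(1,b)$. A distance lies in the window only if it joins the two halves of a block and $|\cos\Theta|<\frac12$. A direct computation gives $J(\Theta^\pm)=-1$ on $M^\pm$. By \eqref{eq reparam} and \eqref{eq cross}, $|J(\rho)|$ is therefore bounded below in the window, and the derivatives of $\rho$ are bounded there. Also, $\Theta^\pm$ is uniformly distributed modulo $2\pi$. Using translates of our coordinates as charts, we see that $M^+$ and all realizations of $M^-$ are $(L,b)$-curved of volume $V$, with $L$ and $b$ depending only on $d$.

\medskip
{\em The comparison.} Except with probability at most $2n^2/\ell$, the coordinates $\sigma$ of $n$ points sampled from $M^-$ fall in distinct arcs. Up to this error in total variation, their coordinates $\xi_d$ are independent uniform variables. The shear $(\sigma,\xi)\mapsto(s,\xi)$ preserves $\nu$. We may therefore suppose, for both manifolds, that the positions of the points in their halves are independent, have law $\nu$, and are independent of the parameters $\eta,\eta'$.

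Condition on the half to which each sample point belongs, and suppose that no block receives four points. Different blocks are independent, so consider one of them. If it has an empty half, then the phase plays no role. Otherwise one half, say the second, contains a single point $a'$, and the other contains one or two points $a_k=(s_k,\xi^{(k)})$. For either phase we have
$$\Theta(a_k,a')=s_k+\langle\xi^{(k)},\omega\rangle+\tau,$$
where
$$(\tau,\omega)=\begin{cases}(s',\ \xi')&\text{for }\Theta^+,\\ \big(s'+\eta'\xi_d',\ (\xi_1',\dots,\xi'_{d-1},\eta)\big)&\text{for }\Theta^-.\end{cases}$$
In both cases $(\tau,\omega)$ has law $\nu$ and is independent of the $a_k$. The distances within the block thus have the same joint law.

By \eqref{eq collision}, for $n\le K^{3/4}$ the laws of the two distance matrices are within $\frac1{24}+2n^2/\ell$ in total variation. This is less than $\frac13$ for large $\ell$. An estimator which is correct with probability $\frac23$ on every realization of $M^-$ is also correct with that probability on average, and so it cannot be so on $M^+$.
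\end{proof}

\section{Comparison with other estimators}\label{sec compare}

\subsection*{Growth of balls}
The estimators in \cite{GP,LB,Facco,GS} are designed to measure how fast the mass of a ball grows with its radius. The gap between what they report and the dimension one is after is discussed, for neural representations, in \cite{SR}. On a non-degenerate family of pictures the growth exponent is $d+m$, by \eqref{eq ahlfors}. The square root law behind this is from \cite{DG,WDCB}, where the manifold is made differentiable by blurring the pictures. Theorem \ref{sat tri} recovers $d$ from the unblurred distances alone.

An estimator that sees the pixels has other options. It can blur, or it can use the $L^1$-distance, for which our families are Lipschitz. Theorem \ref{sat lower} says nothing about such estimators.

\subsection*{Angles and common neighbors}
Triples of points are used by the estimator ANOVA \cite{ANOVA}. They are also used by Kleindessner and von Luxburg \cite{KvL}, whose count of common neighbors is unaffected by monotone changes of the distance. Both methods compare a statistic with its value in euclidean space, and so rely on the balls being round. In a family of pictures they need not be: for $d$ rotating half-disks the local norm is the $\ell^1$-norm. Lemma \ref{lem thin} removes the need for such a calibration.

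\subsection*{Counting cycles}
In specific models of random geometric graphs, the dimension has been estimated by counting signed triangles \cite{BDER} and signed four-cycles \cite{BB}. There the latent geometry is known up to its dimension. The idea behind $\qua$ is closer to the analytic rank of Gowers and Wolf \cite{GW}, who read the rank of a multilinear form from the size of an exponential sum. Here the form is the mixed Hessian of a function of the distance, and H\"ormander's estimate takes the place of linear algebra. We are not aware of an earlier use of this estimate to find the dimension of a data set.

Finally, our two classes do not exhaust the rough manifolds. Definition \ref{def snow} allows only one rough exponent besides the smooth directions, and Definition \ref{def curved} excludes distance spheres with flat faces. We do not know the optimal sample size for products of normed spaces snowflaked with several different exponents.

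\end{document}
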